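\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lz}{\langle z\rangle}

\title{Parametric inference for hypoelliptic diffusions\\ with a vanishing first bracket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hypoelliptic diffusion some coordinates receive the noise only through the drift. We consider a two-dimensional stationary ergodic system of this kind, observed $n$ times with step $\Delta_n\to0$, where $n\Delta_n\to\infty$. The existing contrast estimators require that the derivative of the smooth drift with respect to the rough coordinate never vanishes. They estimate the parameter of this drift at rate $\sqrt{n/\Delta_n}$. We replace the requirement by H\"ormander's condition of an arbitrary order $m$ and construct an explicit estimator of all the parameters. It is asymptotically normal if the derivative vanishes to order $m$ along curves transversal to the noise. It is also asymptotically normal for an arbitrary zero set if the process is mixing and the observation interval is long enough. The zeros accelerate the estimation: a curve of zeros of order $m$ gives the rate $\sqrt n\,\Delta_n^{-(2m+1)/4}$, with an explicit covariance. A minimax lower bound shows that the precision obtained for the smooth drift is optimal in every direction, up to a factor which depends only on $m$.
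\end{abstract}

\textit{Keywords:} parametric inference, hypoelliptic diffusions, H\"ormander's condition, one-step estimator, minimax rate

\section{Introduction}

Hypoelliptic diffusions describe systems in which only a part of the state is perturbed directly. Examples are a particle with a random force, or a neuron with noisy ion channels. The remaining coordinates are random because their drift depends on the perturbed ones. Their increments therefore carry little noise, and the parameters of their drift can be estimated very precisely.

Consider the system
\begin{equation}\label{eq:system}
\begin{cases}
dX(t)=a_1(X(t),Y(t);\alpha)\,dt,\\
dY(t)=a_2(X(t),Y(t);\beta)\,dt+b(X(t),Y(t);\sigma)\,dW(t),
\end{cases}
\end{equation}
where $W$ is a scalar Brownian motion. We call $X$ the smooth coordinate and $Y$ the rough one. The aim is to estimate $\theta=(\alpha,\beta,\sigma)$ from the values of $Z=(X,Y)$ at the times $i\Delta_n$, $0\le i\le n$, when $\Delta_n\to0$ and $n\Delta_n\to\infty$.

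The case $a_1=y$ is studied by \citet{Pokern} and \citet{ST}. For a general $a_1$, \citet{DS} use one contrast for each coordinate. \citet{Mel} minimizes a single two-dimensional contrast, and obtains asymptotic normality with the rates
\[
\sqrt{n/\Delta_n}\ \text{ for }\alpha,\qquad \sqrt{n\Delta_n}\ \text{ for }\beta,\qquad \sqrt n\ \text{ for }\sigma .
\]
Her Theorems 1 and 2 rest on three restrictions: $a_1=f(x,y)+\alpha^Tg(x)$, $n\Delta_n^2\to0$, and
\begin{equation}\label{eq:first}
\partial_ya_1(x,y;\alpha)\neq0\quad\text{for all }(x,y).
\end{equation}
The first restriction is removed by \citet{GY20,GY24}, who work in any dimension. The second is relaxed by \citet{IB}, who allow any power of $\Delta_n$ in place of the square. Under the same design \citet{UYY} prove the convergence of moments of adaptive estimators. Systems with one more smooth layer are treated in \citet{IBG}, and local asymptotic mixed normality for degenerate diffusions is studied in \citet{FO}.

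All these estimators keep \eqref{eq:first} or its multidimensional version; see [A2](iv) in \citet{GY20}, H1 in \citet{IB} and [A5] in \citet{UYY}. The condition says that the first Lie bracket suffices at every point. It forces $a_1$ to be monotone in $y$, so it already excludes a smooth coordinate driven by the square of the rough one. The obstacle is visible in the information for $\alpha$ found by Gloter and Yoshida, which is
\begin{equation}\label{eq:classical}
12\int\frac{(\partial_\alpha a_1)(\partial_\alpha a_1)^T}{b^2(\partial_ya_1)^2}\,d\nu ,
\end{equation}
with $\nu$ the invariant law. When $\partial_ya_1$ changes sign, this integral is in general infinite. Near a zero, moreover, the rescaled increment of $X$ is no longer approximately Gaussian.

In this paper we replace \eqref{eq:first} by H\"ormander's condition of any finite order $m$. We first compute the size of the noise in an increment of $X$, uniformly up to the zeros of $\partial_ya_1$. We use it to weight a one-step estimator, and prove joint asymptotic normality (Theorem \ref{thm:clt}). The estimators of $\beta$ and $\sigma$ keep the variances known under \eqref{eq:first}. For $\alpha$, a curve of zeros of order $m$ raises the rate to $\sqrt n\,\Delta_n^{-(2m+1)/4}$ (Theorem \ref{thm:rates}). Finally, no estimator of $\alpha$ can do better by more than a factor depending only on $m$ (Theorem \ref{thm:lower}). To our knowledge, these rates are new for \eqref{eq:system}.

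The gain is easy to understand for $a_1=\alpha+y^2$. About $n\Delta_n^{1/2}$ observations have $|Y|$ of order $\Delta_n^{1/2}$. Each of them determines $\alpha$ with an error of order $\Delta_n$. Averaging gives an error of order $\Delta_n^{3/4}/\sqrt n$.

Several tools are borrowed. High-order moment expansions go back to \citet{Kessler}, and weighting by the conditional variance to the estimating functions of \citet{BS}. One-step estimators for \eqref{eq:system}, and the use of Sobolev's inequality to control them, appear in \citet{GY20}. The lower bound uses the Malliavin representation of the score, as in \citet{Gobet}, and the argument of \citet{Norris} in the form given by \citet{Hairer}.

Section \ref{sec:model} states the assumptions and Section \ref{sec:discrete} describes the discrete model. The estimator and the theorems are in Section \ref{sec:est}. Section \ref{sec:example} works out an example, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

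\section{Models and assumptions}\label{sec:model}

We write $\Delta=\Delta_n\le1$ and $Z_i=(X_i,Y_i)=Z(i\Delta)$. Unless stated otherwise, sums over $i$ run from $0$ to $n-1$. The parameter set $\Theta$ is a product of three compact convex sets, and the true value $\theta_0$ is an interior point. Gradients are columns, $\lz=(1+|z|^2)^{1/2}$, and $\E_z$ refers to the process started at $z$.

The notation $f\lesssim F$ means that $|f|\le C\lz^CF$, with $C$ independent of $z$, $\theta$ and $n$. We denote by $\cP$ the class of polynomials in $\Delta^{1/2}$ whose coefficients are smooth functions of $(z,\theta)$ which are $\lesssim1$, as is each of their derivatives. Let
\[
L_0=a_1\partial_x+a_2\partial_y+\tfrac12b^2\partial_y^2,\qquad L_1=b\,\partial_y,\qquad h=L_1a_1=b\,\partial_ya_1,\qquad g=\partial_\alpha a_1 .
\]
For a word $I=i_1\dots i_l$ in the letters $0$ and $1$, possibly empty, put $L_I=L_{i_1}\cdots L_{i_l}$. The weight $\|I\|$ is the number of ones plus twice the number of zeros.

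\begin{itemize}
\item[\textbf{A1}] \textit{Smoothness.} We have $b>0$ and $a_1,a_2,b,1/b\in\cP$.
\item[\textbf{A2}] \textit{H\"ormander's condition of order $m\geq1$.} At $\theta_0$ we have $1\lesssim\sum_{\|I\|\le m}|L_Ih|$.
\item[\textbf{A3}] \textit{Ergodicity.} The solution does not explode for any $\theta$. Under $\theta_0$ we have $\sup_{t\le1}\E_z|Z(t)|^q\lesssim1$ for every $q$. The observed process is stationary and ergodic, and its marginal law $\nu$ has moments of all orders.
\item[\textbf{A4}] \textit{Identifiability.} For some $c>0$ and all $\alpha$, $\|a_1(\cdot;\alpha)-a_1(\cdot;\alpha_0)\|_{L^2(\nu)}\ge c|\alpha-\alpha_0|$. The same holds for $a_2$ and $\beta$, and for $b^2$ and $\sigma$.
\item[\textbf{A5}] \textit{Design.} There are $\gamma\ge1$ and $\gamma'$ such that $\gamma>m-1$, $n\Delta^{\gamma}\to\infty$ and $n\Delta^{\gamma'}\to0$.
\end{itemize}
These assumptions are in force throughout. For $m=1$, (A2) says that $\partial_ya_1$ and $\partial_y^2a_1$ have no common zero, with a polynomial lower bound at infinity. In that case (A5) asks only that $n\Delta\to\infty$ and that $n\Delta^{\gamma'}\to0$ for some $\gamma'$.

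To explain the name of (A2), write $L_0=V_0+\frac12L_1^2$, where $V_0=a_1\partial_x+\psi_0L_1$ and $\psi_0\in\cP$. Then
\begin{equation}\label{eq:comm}
[L_1,L_0]=[L_1,V_0]=h\,\partial_x+\psi_1L_1,\qquad \psi_1=L_1\psi_0-a_1\partial_xb/b\in\cP .
\end{equation}
If a vector field has $\partial_x$-coefficient $f$, its bracket with $V\in\{V_0,L_1\}$ has $\partial_x$-coefficient $Vf$, up to smooth multiples of $f$ and $h$. Hence $L_1$ and the iterated brackets span $\R^2$ at $z$ if and only if some $L_Ih(z)\ne0$. By H\"ormander's theorem \citep{Hor,IK}, the transition probabilities have densities, and $\nu$ has a smooth density $p$. Since $h$ vanishes to finite order everywhere, its zeros lie on countably many smooth curves. Thus
\begin{equation}\label{eq:null}
\nu(h=0)=0 .
\end{equation}

The observations near this null set are the most informative ones. For a central limit theorem there must be enough of them. We ensure this by \emph{either} of the following conditions at $\theta_0$.
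\begin{itemize}
\item[\textbf{F}] \textit{Zeros along curves transversal to the noise.} We have $h=\omega\varphi^m$, where $\omega,1/\omega,\varphi\in\cP$ are functions of $z$ and $1\lesssim\varphi^2+(L_1\varphi)^2$. Put $\Gamma=\{\varphi=0,\ p>0\}$. The parameter splits as $\alpha=(\alpha',\alpha'')$, and $g=(g',g'')$ accordingly, so that the components of $g'$ are linearly independent on $\Gamma$, while $g''$ and its $z$-derivatives of order less than $m$ vanish on $\Gamma$. Either block may be empty.
\item[\textbf{M}] \textit{Arbitrary zeros, long observation interval.} The strong mixing coefficient of $Z$ is integrable on $[0,\infty)$, and $n\Delta^{2m+2}\to\infty$.
\end{itemize}
\emph{For $m=1$ condition (F) always holds}, after a linear change of the coordinates of $\alpha$. Indeed, take $\varphi=h$, and let $\alpha''$ describe the directions $e$ such that $e^Tg$ vanishes on $\Gamma$. Our estimator is equivariant under such changes, and it does not use the splitting. Under \eqref{eq:first} the set $\Gamma$ is empty and $\alpha=\alpha''$.

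\section{Discrete model}\label{sec:discrete}

\subsection{The local size of the noise}

Set $\Lambda_I=\Delta^{\|I\|/2}L_I$ and
\[
|f|_\Delta^2=\sum_{\|I\|\le m}(\Lambda_If)^2,\qquad \rho=|h|_\Delta .
\]
We shall see that the noise in an increment of $X$ has size $\Delta^{3/2}\rho$. At $\theta_0$, (A2) gives
\begin{equation}\label{eq:rho}
\Delta^{m/2}\lesssim\rho\lesssim1,\qquad |h|\le\rho .
\end{equation}
Rescale one step by $\bar Z_s=Z(s\Delta)$ and $B_s=\Delta^{-1/2}W(s\Delta)$, $0\le s\le1$. Define $B^\emptyset=1$, $B^{I0}_s=\int_0^sB^I_t\,dt$ and $B^{I1}_s=\int_0^sB^I_t\,dB_t$. For $f\in\cP$ and $\bar Z_0=z$, the It\^o--Taylor formula \citep[Chapter 5]{KP} and (A3) give
\begin{equation}\label{eq:IT}
\sup_{s\le1}\Big\|f(\bar Z_s)-\sum_{\|I\|\le r}\Lambda_If(z)B^I_s\Big\|_q\lesssim\Delta^{(r+1)/2}
\end{equation}
for every integer $r\geq0$ and every $q$, where $\|\cdot\|_q$ is the $L^q$ norm.

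For a vector $\mathbf c=(c_I)_{\|I\|\le m}$ let
\begin{gather*}
U_s=\sum_Ic_IB_s^I,\qquad H_s=\E\Big[\int_s^1U_t\,dt\,\Big|\,B_u,\ u\le s\Big],\\
\kappa(\mathbf c)=\int_0^1\E H_s\,ds,\qquad Q(\mathbf c)=\int_0^1\E\big(H_s-\kappa(\mathbf c)\big)^2ds .
\end{gather*}
The linear form $\kappa$ and the quadratic form $Q$ have explicit rational coefficients which depend only on $m$. Taking $\mathbf c=(\Lambda_Ih(z;\theta))_{\|I\|\le m}$, we define
\[
k(z;\theta)=\kappa(\mathbf c)/b(z;\sigma),\qquad v(z;\theta)=Q(\mathbf c).
\]
They approximate the coefficient and the residual variance in the regression of the rescaled increment of $X$ on that of $Y$. For $m=1$,
\begin{equation}\label{eq:m1}
k=\tfrac12\partial_ya_1,\qquad v=\tfrac1{12}\big(h^2+\Delta(L_1h)^2\big).
\end{equation}

\begin{prop}\label{prop:Q}
The processes $B^I$ are linearly independent, and $Q$ is positive definite. Hence $C_m^{-1}\rho^2\le v\le C_m\rho^2$, where $C_m$ depends only on $m$.
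\end{prop}

\subsection{Approximation with the It\^o--Taylor scheme}

Fix an integer $N$ with $2N\ge\gamma'+m+4$. The mean of the scheme and its two normalized noises are
\[
(\mu_1,\mu_2)=\sum_{j=0}^N\frac{(\Lambda_0^jx,\Lambda_0^jy)}{j!},\qquad
\eta^N=\Delta^{-1/2}\sum\nolimits'\Lambda_Iy\,B_1^I,\qquad
\xi^N=\Delta^{-3/2}\sum\nolimits'\Lambda_Ix\,B_1^I-k\eta^N .
\]
Here $\sum'$ runs over the words of weight at most $2N$ which contain a one. Put
\[
s_1=\E(\xi^N)^2,\qquad s_2=\E(\eta^N)^2,\qquad G=\Delta^{-1}\partial_\alpha\mu_1 .
\]
All these functions of $(z,\theta)$ are obtained from the coefficients by finitely many differentiations. The residuals of the observations are
\[
\eta_i(\theta)=\frac{Y_{i+1}-\mu_2(Z_i;\theta)}{\Delta^{1/2}},\qquad
\xi_i(\theta)=\frac{X_{i+1}-\mu_1(Z_i;\theta)}{\Delta^{3/2}}-k(Z_i;\theta)\,\eta_i(\theta).
\]

Near a zero of $h$, an error is negligible only if it is small compared with $\rho$. To keep track of this, let $\cM(f)$ be the set of finite sums $\sum_I\psi_I\Lambda_If$ with $\psi_I\in\cP$. For $f\in\cP$ its elements are $\lesssim|f|_\Delta+\Delta^{(m+1)/2}$.

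\begin{prop}\label{prop:structure}
The following relations hold identically in $(z,\theta)$.
\begin{itemize}
\item[(i)] For every word $I$ and every $j\ge1$, \ $\Delta^{-3/2}\Lambda_{I10^j}x-\Lambda_{I0^{j-1}}h\in\Delta\cM(h)$.
\item[(ii)] Componentwise, $\partial_\beta\mu_1\in\Delta^2\cM(h)$ and $\partial_\sigma\mu_1\in\Delta^{3/2}\cM(h)$. For every vector $e$,
\[
e^TG-\sum_{j<N}\frac{\Lambda_0^j(e^Tg)}{(j+1)!}\in\Delta\cM(e^Tg),
\]
with coefficients $\psi_I$ which do not depend on $e$.
\item[(iii)] Up to elements of $\Delta\cP$, we have $G=g$, $k=\frac12\partial_ya_1$, $s_1=h^2/12$ and $s_2=b^2$.
\end{itemize}
\end{prop}

From now on an omitted parameter is $\theta_0$, unless stated otherwise.

\begin{prop}[Moments of the residuals]\label{prop:moments}
Condition on $Z_i=z$, and let $B$ be the rescaled Brownian motion of the following step. For every $q$,
\[
\Big\|\xi_i-\int_0^1(H_s-\kappa)\,dB_s\Big\|_q\lesssim\Delta^{1/2}\rho,\qquad
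\Big\|\xi_i-h\int_0^1(\tfrac12-s)\,dB_s\Big\|_q+\|\eta_i-bB_1\|_q\lesssim\Delta^{1/2}.
\]
The conditional means of $\xi_i/\rho$, $\eta_i$, $\xi_i^2-s_1$ and $\eta_i^2-s_2$ are $\lesssim\Delta n^{-1/2}$.
\end{prop}

\section{Parameter estimation}\label{sec:est}

The natural weight $1/v$ has sharp peaks, and their location may depend on $\alpha$. We therefore begin with an unweighted estimator, which locates the peaks, and then correct it once.

\subsection{Conditional least squares estimator}

Define the responses and their approximate conditional means by
\[
R_i=\Big(\frac{X_{i+1}}{\Delta^{3/2}},\ \frac{Y_{i+1}}{\Delta^{1/2}},\ \frac{(Y_{i+1}-Y_i)^2}{\Delta}\Big),\qquad
\bar R(z;\theta)=\Big(\frac{\mu_1}{\Delta^{3/2}},\ \frac{\mu_2}{\Delta^{1/2}},\ s_2+\frac{(\mu_2-y)^2}{\Delta}\Big)(z;\theta).
\]
Let $\tilde\theta$ be a measurable minimizer of $\sum_i|R_i-\bar R(Z_i;\theta)|^2$ over $\Theta$.

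\begin{lemma}\label{lem:pilot}
The sequence $\big(\sqrt{n/\Delta}\,(\tilde\alpha-\alpha_0),\ \sqrt{n\Delta}\,(\tilde\beta-\beta_0),\ \sqrt n\,(\tilde\sigma-\sigma_0)\big)$ is tight.
\end{lemma}

\subsection{Weighted one-step estimator}

Put $l=\partial_\sigma b/b$ and $\varpi=12/(h^2+\Delta^{1/4})$. In the next two displays all functions are evaluated at $(Z_i;\tilde\theta)$. Let
\[
\hat J_n=\frac1n\sum_i\frac{GG^T}{v},\qquad
\hat\cI_\beta=\frac1n\sum_i\frac{(\partial_\beta a_2)(\partial_\beta a_2)^T}{b^2},\qquad
\hat\cI_\sigma=\frac4n\sum_ill^T .
\]
The estimator is
\begin{equation}\label{eq:estimator}
\begin{aligned}
\hat\alpha&=\tilde\alpha+\frac{\Delta^{1/2}}{n}\,\hat J_n^{-1}\sum_i\frac{G}{v}\,\xi_i(\tilde\theta),\qquad\qquad
\hat\beta=\tilde\beta+\frac{1}{n\Delta^{1/2}}\,\hat\cI_\beta^{-1}\sum_i\frac{\partial_\beta a_2}{b^2}\,\eta_i(\tilde\theta),\\
\hat\sigma&=\tilde\sigma+\frac1n\,\hat\cI_\sigma^{-1}\sum_il\,\Big[\frac{\eta_i(\tilde\theta)^2-s_2}{b^2}+\varpi\big(\xi_i(\tilde\theta)^2-s_1\big)\Big].
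\end{aligned}
\end{equation}
We set $\hat\theta=\tilde\theta$ if one of these expressions is undefined. The deterministic counterparts of the three matrices are
\[
J_n=\nu\Big(\frac{GG^T}{v}\Big),\qquad
\cI_\beta=\nu\Big(\frac{(\partial_\beta a_2)(\partial_\beta a_2)^T}{b^2}\Big),\qquad
\cI_\sigma=4\,\nu(ll^T).
\]
By (A4), $\cI_\beta$ and $\cI_\sigma$ are positive definite. The matrix $J_n$ is finite by \eqref{eq:rho}. Moreover $J_n\ge c\,\nu(GG^T\lz^{-C})$, and the right-hand side has a positive definite limit by (A4). Hence $A_n=J_n^{-1/2}$ is bounded for large $n$.

The matrix $J_n$ replaces \eqref{eq:classical}, and its eigenvalues may diverge at different speeds. The usual ergodic lemma does not apply to its integrand. We use the following one instead.

\begin{lemma}\label{lem:stable}
Under (F) or (M), for every $t\in(0,1]$,
\[
\frac1n\sum_{i<nt}A_n\frac{GG^T}{v}(Z_i)\,A_n\longrightarrow t\,\Id\quad\text{in probability.}
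\]
\end{lemma}

\begin{theorem}\label{thm:clt}
Assume (A1)--(A5). If $m\ge2$, assume also (F) or (M). Then
\[
\Big(\sqrt{n/\Delta}\;J_n^{1/2}(\hat\alpha-\alpha_0),\ \sqrt{n\Delta}\,(\hat\beta-\beta_0),\ \sqrt n\,(\hat\sigma-\sigma_0)\Big)
\overset{\mathcal D}{\longrightarrow}\mathcal N\big(0,\diag(\Id,\cI_\beta^{-1},\cI_\sigma^{-1})\big),
\]
and $A_n\hat J_nA_n\to\Id$ in probability.
\end{theorem}

In particular, for every $e\neq0$ the ratio $e^T(\hat\alpha-\alpha_0)/(\Delta\,e^T\hat J_n^{-1}e/n)^{1/2}$ is asymptotically standard normal. Confidence intervals can thus be built without knowing the rate.

Under (F) the rate can be computed. Let $Q_m(u,s)$ be the value of $Q$ for the process $U_t=(u+sB_t)^m$. It is a homogeneous polynomial of degree $2m$, even in $s$, and positive away from the origin. Put
\[
K_m=\int_\R\frac{du}{Q_m(u,1)} .
\]
For example, $Q_1=(u^2+s^2)/12$ and $K_1=12\pi$. We write $\int_\Gamma f\,dx=\int\sum_{y:(x,y)\in\Gamma}f(x,y)\,dx$.

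\begin{theorem}\label{thm:rates}
Assume (A1)--(A5) and (F). The matrices
\[
M'=K_m\int_\Gamma\frac{g'g'^T\,b\,p}{\omega^2(L_1\varphi)^{2m}}\,dx,\qquad M''=12\,\nu\Big(\frac{g''g''^T}{h^2}\Big)
\]
are finite and positive definite, and
\[
\Big(\frac{\sqrt n}{\Delta^{(2m+1)/4}}(\hat\alpha'-\alpha_0'),\ \sqrt{\frac n\Delta}\,(\hat\alpha''-\alpha_0''),\ \sqrt{n\Delta}\,(\hat\beta-\beta_0),\ \sqrt n\,(\hat\sigma-\sigma_0)\Big)
\overset{\mathcal D}{\longrightarrow}\mathcal N\big(0,\diag(M',M'',\cI_\beta,\cI_\sigma)^{-1}\big).
\]
\end{theorem}

When $\Gamma$ is empty we recover the rates of \citet{Mel}, with the covariances of \citet{GY20} and the design of \citet{IB}. Otherwise the rate for $\alpha'$ is faster by the factor $\Delta^{-(2m-1)/4}$, and its information is carried by the curve $\Gamma$ alone.

\subsection{Optimality}

By Theorem \ref{thm:clt}, the asymptotic standard deviation of $e^T\hat\alpha$ is
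\[
\mathsf s_n(e)=\big(\Delta\,e^TJ_n^{-1}e/n\big)^{1/2}.
\]
Let $\PP_\alpha$ be the law of the sample when the parameter is $(\alpha,\beta_0,\sigma_0)$ and $Z(0)$ has law $\nu$.

\begin{theorem}\label{thm:lower}
Assume (A1)--(A5). There is a constant $c_m>0$, depending only on $m$, with the following property. For every $e\ne0$ there is a sequence $\alpha_n=\alpha_0+O(\sqrt{\Delta/n})$ such that
\[
\liminf_{n\to\infty}\ \inf_{t_n}\ \max_{\alpha\in\{\alpha_0,\alpha_n\}}\PP_\alpha\big(|t_n-e^T\alpha|\ge c_m\,\mathsf s_n(e)\big)\ge\frac14 ,
\]
where the infimum is over all estimators $t_n$.
\end{theorem}

This theorem needs neither (F) nor (M). It shows that both rates for $\alpha$ in Theorem \ref{thm:rates} are locally minimax, even if $\beta$ and $\sigma$ are known.

\section{Example}\label{sec:example}

Consider a quantity which relaxes linearly and is fed by the square of an Ornstein--Uhlenbeck process, such as the temperature of a resistor carrying a noisy current:
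\[
dX=(\alpha_1-\alpha_2X+\alpha_3Y^2)\,dt,\qquad dY=-\beta Y\,dt+\sigma\,dW .
\]
The parameters $\alpha_2,\alpha_3,\beta,\sigma$ range over compact intervals in $(0,\infty)$. In the stationary regime,
\[
X(t)=\alpha_1/\alpha_2+\alpha_3\int_0^\infty e^{-\alpha_2s}\,Y(t-s)^2\,ds .
\]
Thus $Z$ inherits ergodicity and all moments from $Y$. Since $h=2\sigma\alpha_3y$, condition \eqref{eq:first} fails, while (A1)--(A4) hold with $m=1$. Formula \eqref{eq:m1} gives $v=\sigma^2\alpha_3^2(y^2+\sigma^2\Delta)/3$.

We show in Section \ref{app:info} that $\{p>0\}$ is a union of vertical lines. Hence $\Gamma$ is a nonempty open part of the axis $y=0$. As $g=(1,-x,y^2)^T$, we have $\alpha'=(\alpha_1,\alpha_2)$ and $\alpha''=\alpha_3$, with
\[
M'=\frac{3\pi}{\sigma^3\alpha_3^2}\int\begin{pmatrix}1&-x\\-x&x^2\end{pmatrix}p(x,0)\,dx,\qquad M''=\frac{3}{2\beta\alpha_3^2}.
\]
So $\alpha_1$ and $\alpha_2$ are estimated at the optimal rate $\sqrt n\,\Delta^{-3/4}$, and $\alpha_3$ at the optimal rate $\sqrt{n/\Delta}$. This holds for $\Delta=n^{-a}$ with any $a\in(0,1)$. If $\alpha_2$ and $\alpha_3$ are known, $J_n$ is a one-dimensional Gaussian integral, and
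\[
\sqrt n\,\Delta^{-3/4}(\hat\alpha_1-\alpha_1)\overset{\mathcal D}{\longrightarrow}\mathcal N\Big(0,\frac{\sigma^4\alpha_3^2}{3\sqrt{\pi\beta}}\Big).
\]
Replacing $Y^2$ by $Y^{m+1}$ gives an example of (F) for every $m$.

\section{Conclusions}\label{sec:concl}

Asymptotically normal estimation in \eqref{eq:system} does not require the first bracket to be everywhere nondegenerate. Its zeros leave the precision for $\beta$ and $\sigma$ unchanged, and they can improve the precision for $\alpha$ by a power of the step. The matrix $J_n$ measures the improvement in both the upper and the lower bound.

Theorem \ref{thm:lower} does not identify the best constant, and we do not claim that $\hat\alpha$ is efficient. An efficient estimator would presumably have to use the non-Gaussian shape of the transition law near $\Gamma$. We have treated only stationary two-dimensional systems. For $m\ge2$ we have not tried to optimize the exponents in (A5) and (M).

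\section{Appendix}

\subsection{Properties of the scheme}

\begin{proof}[Proof of Proposition \ref{prop:Q}]
Suppose that $\sum c_IB^I\equiv0$. Then $c_\emptyset=0$, and the drift $\sum c_{I0}B^I$ and the diffusion coefficient $\sum c_{I1}B^I$ both vanish. Induction on the maximal length of the words gives $\mathbf c=0$.

Suppose now that $Q(\mathbf c)=0$. The continuous process $H$ is then constant, and it is zero because $H_1=0$. But $H_s+\int_0^sU_t\,dt$ is a martingale. Hence $\int_0^sU_t\,dt$ is a continuous martingale of finite variation, so $U\equiv0$ and $\mathbf c=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
In this proof $\theta$ is arbitrary. For $\psi\in\cP$ we have
\[
\Lambda_1(\psi F)=\psi\Lambda_1F+(\Lambda_1\psi)F,\qquad
\Lambda_0(\psi F)=\psi\Lambda_0F+(\Lambda_0\psi)F+(\Lambda_1\psi)\Lambda_1F .
\]
So $\cM(f)$ is stable under $\Lambda_0$ and $\Lambda_1$. Put $F_j=\Delta^jL_1L_0^ja_1$. Then $F_0=h$, and \eqref{eq:comm} gives
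\[
F_j=\Lambda_0F_{j-1}+\Delta^jh\,\partial_xL_0^{j-1}a_1+\Delta\psi_1F_{j-1}.
\]
By induction, $F_j-\Lambda_0^jh\in\Delta\cM(h)$. Since $L_0x=a_1$, we have $\Delta^{-3/2}\Lambda_{I10^j}x=\Lambda_IF_{j-1}$. This proves (i).

For (ii), a derivative $\partial$ with respect to a parameter satisfies
\[
\partial(\Lambda_0^jx)=\Delta\sum_{i+i'=j-1}\Lambda_0^{i}\,(\partial L_0)\,\Lambda_0^{i'}x .
\]
We have $L_1x=0$, and $L_1\Lambda_0^{i'}x=\Delta F_{i'-1}\in\Delta\cM(h)$ for $i'\ge1$. Consequently $L_1^2\Lambda_0^{i'}x\in\Delta^{1/2}\cM(h)$. The operator $\partial_\beta L_0$ is a multiple of $L_1$, and $\partial_\sigma L_0$ is a combination of $L_1$ and $L_1^2$, with coefficients in $\cP$. This gives the first two claims. For the third, $e^T\partial_\alpha L_0=(e^Tg)\partial_x$. The term $i'=0$ equals $\Delta\Lambda_0^{j-1}(e^Tg)$, and the others belong to $\Delta^2\cM(e^Tg)$.

In (iii) the claim for $G$ follows from (ii). The claim for $k$ holds because $\E B^I_s=0$ when $I$ contains a one, and the coefficient of $c_\emptyset$ in $\kappa$ is $1/2$. In particular $k$ is a polynomial in $\Delta$. The variables $\xi^N$ and $\eta^N$ are polynomials in $\Delta^{1/2}$, with constant terms $h\int_0^1(\frac12-s)dB_s$ and $bB_1$. Both change sign under $(\Delta^{1/2},B)\mapsto(-\Delta^{1/2},-B)$. Hence $s_1$ and $s_2$ are even in $\Delta^{1/2}$, which completes the proof.
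\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
By \eqref{eq:IT}, \eqref{eq:rho} and the choice of $N$,
\[
\|\xi_i-\xi^N\|_q+\|\eta_i-\eta^N\|_q\lesssim\Delta^{N-1}\lesssim\Delta n^{-1/2}\rho .
\]
The variables $\xi^N$ and $\eta^N$ are centered, with variances $s_1$ and $s_2$. This gives the conditional means. The constant terms found in the previous proof give the second bound.

For the first bound, every word in $\sum'$ has the form $I10^j$, and $\Lambda_{I1}x=0$. Moreover,
\[
B_1^{I10^j}=\int_0^1\frac{(1-s)^j}{j!}B^I_s\,dB_s,\qquad
H_s=\sum_{I,\;j\ge1}c_{I0^{j-1}}\frac{(1-s)^j}{j!}B_s^I ,
\]
where $c_J=0$ for $\|J\|>m$. The second formula follows from
\[
\E[B^J_t\mid B_u,\ u\le s]=\sum_{J=I0^j}B^I_s\,\frac{(t-s)^j}{j!},\qquad t\ge s .
\]
By Proposition \ref{prop:structure}(i), the variable $\Delta^{-3/2}\sum'\Lambda_Ix\,B^I_1$ therefore differs from $\int_0^1H_s\,dB_s$ by a term whose $L^q$ norm is $\lesssim\Delta\rho+\Delta^{(m+1)/2}\lesssim\Delta^{1/2}\rho$. Finally $k\lesssim\rho$, so $\|k\eta^N-\kappa B_1\|_q\lesssim\Delta^{1/2}\rho$.
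\end{proof}

\subsection{Auxiliary results}

Since $\nu$ has all moments, a diagonal argument gives balls $\cK_n$ centered at the origin, with radii $\Delta^{-o(1)}\to\infty$, such that $\nu(\cK_n^c)=O(\Delta^M)$ for every $M$. We use three consequences without further comment.
\begin{itemize}
\item With probability tending to one, all the observations lie in $\cK_n$.
\item If $f\lesssim\Delta^rF$ with $r>0$, then $f=o(F)$ uniformly on $\cK_n$.
\item If $f\lesssim\Delta^{-M}$ for some $M$, then $\nu(|f|\mathbf 1_{\cK_n^c})\to0$.
\end{itemize}
We also put $\varepsilon_n=(n\Delta^{m-1})^{-1/2}$. By (A5) and \eqref{eq:rho},
\begin{equation}\label{eq:eps}
\varepsilon_n=O(\Delta^r)\ \text{ for some }r>0,\qquad n^{-1/2}\le\varepsilon_n,\qquad \sqrt{\Delta/n}\lesssim\varepsilon_n\rho .
\end{equation}

The next lemma is standard; compare Lemma 8 of \citet{Kessler}.

\begin{lemma}\label{lem:erg}
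If $f\in\cP$ does not depend on $\Delta$, then $n^{-1}\sum_if(Z_i;\theta)\to\nu(f(\cdot;\theta))$ in probability, uniformly in $\theta$. If $(f_n)$ is relatively compact in $L^1(\nu)$, then $n^{-1}\sum_if_n(Z_i)-\nu(f_n)\to0$ in $L^1$.
\end{lemma}

\begin{proof}
For fixed $\theta$, the average differs from the time average over $[0,n\Delta]$ by $O(\Delta^{1/2})$ in $L^1$. So the ergodic theorem applies. Uniformity follows from $\partial_\theta f\lesssim1$. By stationarity, the averaging map is a contraction from $L^1(\nu)$ to $L^1$. The second claim follows by covering $(f_n)$ with finitely many small balls centered at smooth compactly supported functions.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $\zeta_i$ be a function of $(Z_i,Z_{i+1})$ such that
\[
|\E[\zeta_i\mid Z_i]|\le n^{-1/2}F_1(Z_i),\qquad \E[\zeta_i^2\mid Z_i]\le F_1(Z_i)^2 .
\]
Let $u$ range over a fixed convex body in $\R^d$, and suppose that $F_1(z)|\partial_u^jf(z,u)|\le F_2(z)$ for $0\le|j|\le d$. Then
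\[
\E\sup_u\Big|n^{-1/2}\sum_if(Z_i,u)\zeta_i\Big|^2\le C\nu(F_2^2),
\]
where $C$ depends only on the convex body.
\end{lemma}

\begin{proof}
Split $n^{-1/2}\sum_i\partial^j_uf(Z_i,u)\zeta_i$ into its martingale and predictable parts. Each has second moment at most $\nu(F_2^2)$. Integrate in $u$, and use the embedding of the Sobolev space $W^{d,2}$ in the bounded continuous functions.
\end{proof}

\subsection{Rates of the least squares estimator}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $\|\cdot\|_{(n)}$ be the empirical $L^2$ norm on $Z_0,\dots,Z_{n-1}$. Write $a_1(\cdot;\alpha)-a_1(\cdot;\alpha_0)=(\alpha-\alpha_0)^T\bar g$, where $\bar g$ is the average of $\partial_\alpha a_1$ over the segment. Apply Lemma \ref{lem:erg} to $\bar g\bar g^T$, and do the same for $a_2$ and $b^2$. With probability tending to one, (A4) then holds for all $\theta$ in the norm $\|\cdot\|_{(n)}$, with $c/2$ in place of $c$.

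Put $d=d(\theta)=\Delta^{-1/2}|\alpha-\alpha_0|+\Delta^{1/2}|\beta-\beta_0|+|\sigma-\sigma_0|$. The three components of $\bar R(\cdot;\theta)-\bar R(\cdot;\theta_0)$ are
\[
\Delta^{-1/2}\big(a_1(\alpha)-a_1(\alpha_0)\big),\qquad \Delta^{1/2}\big(a_2(\beta)-a_2(\beta_0)\big),\qquad b^2(\sigma)-b^2(\sigma_0),
\]
up to errors which are $\lesssim\Delta^{1/2}|\beta-\beta_0|+\Delta^{1/2}d$, $\lesssim\Delta d$ and $\lesssim\Delta^{1/2}d$ respectively. Use the last two components to bound $\Delta^{1/2}|\beta-\beta_0|+|\sigma-\sigma_0|$, and then the first to bound $\Delta^{-1/2}|\alpha-\alpha_0|$. Absorbing the terms $\Delta^{1/2}d$, we obtain with probability tending to one
\[
d(\theta)\le C\|\bar R(\cdot;\theta)-\bar R(\cdot;\theta_0)\|_{(n)}\quad\text{for all }\theta .
\]

By Proposition \ref{prop:moments}, the errors $\zeta_i=R_i-\bar R(Z_i;\theta_0)$ satisfy the hypothesis of Lemma \ref{lem:mart} with $F_1\lesssim1$. The scaled derivatives $\Delta^{1/2}\partial_\alpha\bar R$, $\Delta^{-1/2}\partial_\beta\bar R$ and $\partial_\sigma\bar R$ belong to $\cP$. The definition of $\tilde\theta$, the mean value formula and Lemma \ref{lem:mart} on $\Theta$ now give
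\[
n\|\bar R(\cdot;\tilde\theta)-\bar R(\cdot;\theta_0)\|_{(n)}^2\le2\sum_i\zeta_i\cdot\big(\bar R(Z_i;\tilde\theta)-\bar R(Z_i;\theta_0)\big)\le d(\tilde\theta)\,O_P(\sqrt n).
\]
Hence $d(\tilde\theta)=O_P(n^{-1/2})$.
\end{proof}

\subsection{Behaviour of the information}\label{app:info}

\begin{proof}[Proof of Lemma \ref{lem:stable} under (M)]
The matrix $f_n=\mathbf 1_{\cK_n}A_nGG^TA_n/v$ satisfies $\nu(f_n)\to\Id$. By \eqref{eq:rho}, $|f_n|\le\Delta^{-m-1/2}$ for large $n$. The covariance of two variables bounded by $1$ is at most four times the mixing coefficient, and the sum of these coefficients over the lags $j\Delta$ is $O(1/\Delta)$. So each entry of $n^{-1}\sum_{i<nt}f_n(Z_i)$ has variance $O(\Delta^{-2m-1}/(n\Delta))$, which tends to zero.
\end{proof}

In the rest of this subsection we assume (F). Put
\[
\delta=\Delta^{1/2},\qquad r=(\varphi^2+\delta^2)^{1/2},\qquad T_n=\diag(\delta^{m-1/2}\Id,\Id),
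\]
where the blocks of $T_n$ correspond to $\alpha'$ and $\alpha''$.

\begin{lemma}\label{lem:J}
We have $T_nJ_nT_n\to\diag(M',M'')$, and the limit is finite and positive definite.
\end{lemma}

\begin{proof}
\textbf{Step 1: the variance.} Consider the sums $\sum_{j=0}^m\psi_j\varphi^j\delta^{m-j}$ with $\psi_j\in\cP$. They are $\lesssim r^m$, and their class is stable under $\Lambda_0$ and $\Lambda_1$. Modulo $\delta$ times this class, $\Lambda_1$ acts as $s\,\partial_\varphi$ and $\Lambda_0$ acts as $\frac12s^2\partial_\varphi^2$, where $s=\delta L_1\varphi$ and the $\psi_j$ are treated as constants. The same two operators generate the It\^o--Taylor coefficients of $(\varphi+sB_t)^m$. Since $\sqrt Q$ is a norm, it follows that
\[
\sqrt v-|\omega|\sqrt{Q_m(\varphi,\delta L_1\varphi)}\lesssim\delta r^m .
\]
By (F) we have $r^2\lesssim\varphi^2+\delta^2(L_1\varphi)^2$, so $r^{2m}\lesssim Q_m(\varphi,\delta L_1\varphi)$. Therefore, uniformly on $\cK_n$,
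\begin{equation}\label{eq:vF}
v=\omega^2Q_m(\varphi,\delta L_1\varphi)\,(1+o(1)),\qquad 1/v\lesssim r^{-2m}.
\end{equation}

\textbf{Step 2: the block $\alpha''$.} The density satisfies $L_0^*p=0$, where $L_0^*=\frac12L_1^2+V+f$ for a smooth vector field $V$ and a smooth function $f$. Hence $(\frac12L_1^2+V-f^-)(-p)\ge0$. By the maximum principle of \citet{Bony}, the set where such a subsolution attains a nonnegative maximum is invariant under the flow of $L_1$. Thus $\{p=0\}$ and $\{p>0\}$ are unions of vertical lines.

Let $p(z)>0$. If $|\varphi(z)|\le c\lz^{-C}$ for suitable $c$ and $C$, then (F) gives a zero $z^*$ of $\varphi$ on the vertical line through $z$, with $|z-z^*|\le1$ and $|z-z^*|\lesssim|\varphi(z)|$. This zero lies in $\Gamma$. Taylor's formula at $z^*$ gives
\[
\partial_z^jg''(z)\lesssim|\varphi(z)|^{m-|j|},\qquad |j|\le m .
\]
If $|\varphi(z)|>c\lz^{-C}$, the same bound is trivial. On $\{p>0\}$ we conclude that $g''\lesssim|h|$, and that $G''\lesssim r^m$ by Proposition \ref{prop:structure}(ii). Together with \eqref{eq:vF}, this gives on $\cK_n\cap\{p>0\}$
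\begin{equation}\label{eq:blocks}
\delta^{2m-1}|G'|^2/v\lesssim\delta/r^2,\qquad |G''|^2/v\lesssim1 .
\end{equation}

\textbf{Step 3: an occupation bound.} Define $\Phi$ by $\Phi''(t)=\delta/(t^2+\delta^2)$ and $\Phi(0)=\Phi'(0)=0$. Then $|\Phi'|\le\pi/2$. For every $q$ we have, uniformly in $\delta$,
\[
L_0\big(\lz^q\Phi(\varphi)\big)-\tfrac12\lz^q(L_1\varphi)^2\,\delta/r^2\lesssim1 .
\]
Also $\varphi^2\delta/r^2\le1$ and $1\lesssim\varphi^2+(L_1\varphi)^2$. Dynkin's formula and (A3) therefore give, for every $q$,
\begin{equation}\label{eq:occ}
\E_z\int_0^2\langle Z(t)\rangle^q\frac{\delta}{r^2(Z(t))}\,dt\lesssim1,\qquad\text{and hence}\qquad\sup_n\nu\big(\lz^q\delta/r^2\big)<\infty .
\end{equation}

\textbf{Step 4: the limit.} Consider the first block, $\delta^{2m-1}\nu(G'G'^T/v)$. By \eqref{eq:blocks} and \eqref{eq:occ} it is bounded, and the exterior of a large ball contributes uniformly little. Compact sets on which $\varphi\ne0$ contribute $o(1)$. Near $\{\varphi=0\}$ use a partition of unity and replace $y$ by $u=\varphi/\delta$, so that $dy=\delta\,b\,du/|L_1\varphi|$. By \eqref{eq:vF} and homogeneity, the integrand with respect to $dx\,du$ is
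\[
\frac{G'G'^T\,b\,p}{\omega^2\,Q_m(u,L_1\varphi)\,|L_1\varphi|}\,(1+o(1)).
\]
Locally it is bounded by $C(1+u^2)^{-m}$. Since $\int du/Q_m(u,s)=K_m|s|^{1-2m}$, dominated convergence gives the limit $M'$, which is thus finite. It is positive definite by the independence of the components of $g'$ on $\Gamma$.

Where $h\ne0$ we have $v\to h^2/12$. By \eqref{eq:null}, \eqref{eq:blocks} and dominated convergence, the second diagonal block tends to $M''$. This matrix is positive definite by (A4). The integrand of the off-diagonal block, restricted to $\cK_n$, tends to zero almost everywhere and is bounded in $L^2(\nu)$ by \eqref{eq:blocks} and \eqref{eq:occ}. So that block tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable} under (F)]
By Lemma \ref{lem:J}, $A_nT_n^{-1}$ is bounded. Let $K$ be a closed ball, and let $f_n$ be an entry of $\mathbf 1_{K\cap\{p>0\}}T_nGG^TT_n/v$. By \eqref{eq:blocks} and \eqref{eq:occ}, the part outside $K$ is uniformly small in $L^1(\nu)$ when $K$ is large. It therefore suffices to prove that
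\[
n^{-1}\sum_if_n(Z_i)-\nu(f_n)\to0\quad\text{in probability.}
\]
The same argument applies with $\lceil nt\rceil$ terms in place of $n$.

For $z\in K$ and $t\le\Delta$ we have $\E_zr^2(Z(t))\le Cr^2(z)$. By Jensen's inequality,
\[
\frac{\Delta\,\delta}{r^2(z)}\le C\,\E_z\int_0^\Delta\frac{\delta}{r^2(Z(t))}\,dt .
\]
Put $n_1=\lceil1/\Delta\rceil$. Then \eqref{eq:blocks} and \eqref{eq:occ} give
\begin{equation}\label{eq:block}
\E_z\,n_1^{-1}\sum_{j<n_1}|f_n(Z_j)|\le C
\end{equation}
for $z\in K$. The Markov property at the first $j$ with $Z_j\in K$ extends this bound to all $z$. Let $S_i=n_1^{-1}\sum_{j<n_1}f_n(Z_{i+j})$. Expanding the square and using \eqref{eq:block} twice, we get $\E S_i^2\le2C^2$. The averages of $f_n(Z_i)$ and of $S_i$ differ by $O(n_1/n)=o(1)$ in $L^1$.

Extend the stationary process to negative times. The conditional expectation of $S_i$ given the past at time $i\Delta-1$ is $\chi_n(Z(i\Delta-1))$. Here $\chi_n$ is the image of the function $z\mapsto\E_zS_0$, which is bounded by $C$, under the transition operator of time one. The differences $S_i-\chi_n(Z(i\Delta-1))$ are centered and bounded in $L^2$. They are uncorrelated when $|i-i'|\Delta>3$. So their average has variance $O(1/(n\Delta))$.

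Finally, every subsequence of the functions $z\mapsto\E_zS_0$ has a further subsequence which converges weak-$*$ in $L^\infty(\R^2)$. Since the transition probabilities have densities, $\chi_n$ converges pointwise and boundedly along it. Thus $(\chi_n)$ is relatively compact in $L^1(\nu)$. As $\nu(\chi_n)=\nu(f_n)$, Lemma \ref{lem:erg} completes the proof.
\end{proof}

\subsection{Asymptotic normality of the one-step estimator}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Write
\[
\theta(u)=\theta_0+\big(\sqrt{\Delta/n}\,u_1,\ u_2/\sqrt{n\Delta},\ u_3/\sqrt n\big).
\]
By Lemma \ref{lem:pilot}, $\tilde\theta=\theta(\tilde u)$ with $\tilde u$ tight. It is therefore enough to expand the sums in \eqref{eq:estimator} uniformly for $u$ in a fixed ball. We may multiply each summand by $\mathbf 1_{\cK_n}(Z_i)$. Put $\ell_n=|A_nG|^2/v$, so that $\nu(\ell_n)=\dim\alpha$.

\textbf{Step 1: the weights.} All $u$-derivatives of positive order of $G$ and $k$ are $\lesssim\sqrt{\Delta/n}$, by Proposition \ref{prop:structure}(iii). The same is true for $\Lambda_Ih$ when $I\neq\emptyset$. Indeed, this function carries a factor $\Delta^{1/2}$, and it depends on $\beta$ only if it carries a factor $\Delta$. The derivatives of $h=b\,\partial_ya_1$ are $\lesssim\sqrt{\Delta/n}+n^{-1/2}\rho$. By \eqref{eq:eps}, all these derivatives are $\lesssim\varepsilon_n\rho$.

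It follows that $\rho(\cdot;\theta(u))\lesssim\rho$, and that $v(\cdot;\theta(u))/v\to1$ uniformly on $\cK_n$. Let $w(z,u)=(A_nG/v)(z;\theta(u))$. On $\cK_n$ we obtain, for every multi-index $j$,
\begin{equation}\label{eq:w}
\rho\,|w(\cdot,0)|\le C\ell_n^{1/2},\qquad
\rho\,\partial_u^j\big(w(\cdot,u)-w(\cdot,0)\big)\lesssim\varepsilon_n(1+\ell_n^{1/2}).
\end{equation}
In the same way, replacing $\theta_0$ by $\theta(u)$ changes $A_nGG^TA_n/v$ by $o(1)(1+\ell_n)$ on $\cK_n$. Lemma \ref{lem:stable} then gives $A_n\hat J_nA_n\to\Id$. By Lemma \ref{lem:erg}, $\hat\cI_\beta\to\cI_\beta$ and $\hat\cI_\sigma\to\cI_\sigma$.

\textbf{Step 2: the residual of the smooth coordinate.} For $\theta=\theta(u)$ we have the identity
\begin{equation}\label{eq:xi}
\xi_i(\theta)+n^{-1/2}G(Z_i;\theta)^Tu_1=\xi_i-\big(k(Z_i;\theta)-k(Z_i;\theta_0)\big)\eta_i+D(Z_i,u),
\end{equation}
where
\[
D=-\Delta^{-3/2}\big[\mu_1(\theta)-\mu_1(\theta_0)-\partial_\alpha\mu_1(\theta)^T(\alpha-\alpha_0)\big]+\Delta^{-1/2}k(\theta)\big[\mu_2(\theta)-\mu_2(\theta_0)\big].
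\]
We claim that
\begin{equation}\label{eq:D}
\sqrt n\,D\lesssim\sqrt{\Delta/n}+\min(\rho,\Delta^{1/2}).
\end{equation}
Let $\theta^\circ=(\alpha_0,\beta,\sigma)$ and
\[
D^\circ=-\Delta^{-3/2}\big[\mu_1(\theta^\circ)-\mu_1(\theta_0)\big]+\Delta^{-1/2}k(\theta_0)\big[\mu_2(\theta^\circ)-\mu_2(\theta_0)\big].
\]
We have $\partial_\alpha^2\mu_1\lesssim\Delta$, $\partial_\alpha\mu_2\lesssim\Delta^2$, $\mu_2(\theta)-\mu_2(\theta_0)\lesssim\sqrt{\Delta/n}$ and $k\lesssim\rho$. With Step 1 this gives
\[
\sqrt n\,(D-D^\circ)\lesssim\sqrt{\Delta/n}+\Delta^2\rho .
\]
Proposition \ref{prop:structure}(ii) gives $\sqrt n\,D^\circ\lesssim\rho$. On the other hand,
\[
\mu_1-x-\Delta a_1-\tfrac12\Delta^2\big(a_1\partial_xa_1+a_2\partial_ya_1+\tfrac12b^2\partial_y^2a_1\big)\in\Delta^3\cP,\qquad \mu_2-y-\Delta a_2\in\Delta^2\cP .
\]
Since $k-\frac12\partial_ya_1\in\Delta\cP$, the leading terms in $a_2(\beta)-a_2(\beta_0)$ cancel in $D^\circ$. What remains is $\lesssim\Delta^{1/2}|\sigma-\sigma_0|+\Delta^{3/2}|\beta-\beta_0|$, so $\sqrt n\,D^\circ\lesssim\Delta^{1/2}$. This proves \eqref{eq:D}.

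\textbf{Step 3: expansion of $\hat\alpha$.} By \eqref{eq:estimator},
\[
\sqrt{n/\Delta}\;J_n^{1/2}(\hat\alpha-\alpha_0)=(A_n\hat J_nA_n)^{-1}\,n^{-1/2}\sum_iw(Z_i,\tilde u)\big[\xi_i(\tilde\theta)+n^{-1/2}G(Z_i;\tilde\theta)^T\tilde u_1\big].
\]
Insert \eqref{eq:xi}. By \eqref{eq:w} and Proposition \ref{prop:moments}, Lemma \ref{lem:mart} applies with $F_2=o(1)(1+\ell_n^{1/2})$ to the terms
\[
\big(w(Z_i,u)-w(Z_i,0)\big)\xi_i\qquad\text{and}\qquad w(Z_i,u)\big(k(Z_i;\theta(u))-k(Z_i;\theta_0)\big)\eta_i .
\]
Their normalized sums are therefore $o_P(1)$, uniformly in $u$. By \eqref{eq:D} and the Cauchy--Schwarz inequality,
\[
\E\sup_u\Big|n^{-1/2}\sum_i\mathbf 1_{\cK_n}wD\,(Z_i,u)\Big|
\le C\,\big\|1+\ell_n^{1/2}\big\|_{L^2(\nu)}\,\Big\|\lz^C\big(\varepsilon_n+\min(1,\Delta^{1/2}/|h|)\big)\Big\|_{L^2(\nu)} .
\]
This tends to zero by \eqref{eq:null} and dominated convergence. Thus
\[
\sqrt{n/\Delta}\;J_n^{1/2}(\hat\alpha-\alpha_0)=(\Id+o_P(1))\Big(n^{-1/2}\sum_i\mathsf m_i^{1}+o_P(1)\Big),\qquad \mathsf m_i^{1}=\frac{A_nG}{v}(Z_i)\,\xi_i .
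\]

\textbf{Step 4: expansion of $\hat\beta$ and $\hat\sigma$.} Let $\mathsf m_i^2(\theta)$ and $\mathsf m_i^3(\theta)$ be the summands defining $\hat\beta$ and $\hat\sigma$, evaluated at $\theta=\theta(u)$. By \eqref{eq:xi}, \eqref{eq:D} and Proposition \ref{prop:structure}(iii), the following hold up to errors $\lesssim\sqrt{\Delta/n}\,(1+|\eta_i|)$:
\begin{align*}
\xi_i(\theta)&\approx\xi_i-n^{-1/2}g^Tu_1,& s_1(\theta)&\approx s_1+\tfrac16n^{-1/2}h^2\,l^Tu_3,\\
\eta_i(\theta)&\approx\eta_i-\Delta^{1/2}\big(a_2(\beta)-a_2(\beta_0)\big),& s_2(\theta)&\approx s_2+2n^{-1/2}b^2\,l^Tu_3 .
\end{align*}
The weights $\partial_\beta a_2/b^2$, $l/b^2$ and $l\varpi$ are $\lesssim\Delta^{-1/4}$, and their $u$-derivatives of positive order are $\lesssim(n\Delta)^{-1/2}$. We substitute the four approximations in $n^{-1/2}\sum_i\mathsf m_i^2(\theta)$ and $n^{-1/2}\sum_i\mathsf m^3_i(\theta)$. The following contributions are negligible, uniformly in $u$.
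\begin{itemize}
\item The errors of the approximations contribute $O_P(\Delta^{1/4})$.
\item The squares of the shifts of $\xi_i$ and $\eta_i$ contribute $O_P(n^{-1/2}\Delta^{-1/4})$. By Lemma \ref{lem:mart}, so do the products of these shifts with $\xi_i$ and $\eta_i$.
\item Replacing $\theta$ by $\theta_0$ in the weights of $\eta_i$, $\eta_i^2-s_2$ and $\xi_i^2-s_1$ contributes $O_P((n\Delta)^{-1/2})$, again by Lemma \ref{lem:mart}.
\end{itemize}
The remaining terms are averages of functions of $Z_i$. Note that $\varpi h^2\le12$, and that $\varpi h^2\to12$ almost everywhere by \eqref{eq:null}. Lemma \ref{lem:erg} then gives
\begin{align*}
n^{-1/2}\sum_i\mathsf m^2_i(\theta(u))&=n^{-1/2}\sum_i\mathsf m_i^2-\cI_\beta u_2+o_P(1),\\
n^{-1/2}\sum_i\mathsf m^3_i(\theta(u))&=n^{-1/2}\sum_i\mathsf m_i^3-\cI_\sigma u_3+o_P(1).
\end{align*}
So $\tilde u_2$ and $\tilde u_3$ cancel in \eqref{eq:estimator}. Up to $o_P(1)$, the normalized errors of $\hat\beta$ and $\hat\sigma$ are $\hat\cI_\beta^{-1}n^{-1/2}\sum_i\mathsf m^2_i$ and $\hat\cI_\sigma^{-1}n^{-1/2}\sum_i\mathsf m_i^3$.

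\textbf{Step 5: the limit.} We apply the central limit theorem for martingale arrays \citep[Corollary 3.1]{HH} to $n^{-1/2}(\mathsf m_i^1,\mathsf m_i^2,\mathsf m_i^3)$. By Proposition \ref{prop:moments}, the sum of the absolute conditional means is $o_P(1)$. It remains to check the conditional covariances and Lyapunov's condition.

On $\cK_n$ we have $\E[\xi_i^2|Z_i]=v(1+o(1))$ and $\E[\xi_i^4|Z_i]\le Cv^2$. By Lemma \ref{lem:stable}, the covariance of the first block tends to $\Id$. The same lemma shows that the nondecreasing functions $t\mapsto n^{-1}\sum_{i<nt}\ell_n(Z_i)$ have a continuous limit. Hence $\max_i\ell_n(Z_i)/n\to0$, and so $n^{-2}\sum_i\ell_n(Z_i)^2\to0$, in probability. This is Lyapunov's condition for the first block.

The conditional moments of $\mathsf m_i^2$ and $\mathsf m^3_i$ are $\lesssim1$, because $\|\xi_i\|_q\lesssim|h|+\Delta^{1/2}$. This gives Lyapunov's condition for the other two blocks. Conditionally on $Z_i=z$ with $h(z)\ne0$, Proposition \ref{prop:moments} shows that the moments of $(\xi_i/\sqrt v,\mathsf m_i^2,\mathsf m_i^3)$ converge to those of
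\[
\big(N_1,\ N_2\,\partial_\beta a_2/b,\ (N_1^2+N_2^2-2)\,l\big),
\]
where $N_1$ and $N_2$ are independent standard normal variables. These three components are uncorrelated. By \eqref{eq:null} and Lemma \ref{lem:erg}, the covariance of the last two blocks tends to $\diag(\cI_\beta,\cI_\sigma)$. The conditional covariance of $\mathsf m^1_i$ with them is bounded by $\ell_n^{1/2}$ times a function tending to zero in $L^2(\nu)$. Its average therefore tends to zero, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Multiply the first block of Theorem \ref{thm:clt} by $T_n^{-1}A_n$. By Lemma \ref{lem:J} these matrices are bounded, and
\[
(T_n^{-1}A_n)(T_n^{-1}A_n)^T=(T_nJ_nT_n)^{-1}\to\diag(M',M'')^{-1}.
\]
Every subsequence along which $T_n^{-1}A_n$ converges thus has the stated limit law.
\end{proof}

\subsection{The lower bound}

In this subsection $(e_n)$ is a bounded sequence of vectors and $\alpha_n=\alpha_0+\sqrt{\Delta/n}\,e_n$. The constants $C_m$ depend only on $m$, and the constants $C_q$ only on $m$ and $q$. The bounds hold for $n$ large, uniformly in $z\in\cK_n$. How large $n$ must be may depend on the model and on $q$. For two laws let $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. Denote by $\mathsf H_n(z)$ this distance between the laws of $Z(\Delta)$ started at $z$, under $\alpha_0$ and under $\alpha_n$.

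\begin{lemma}\label{lem:hell}
Uniformly on $\cK_n$, we have $n\,\mathsf H_n^2\le C_m|e_n^Tg|_\Delta^2/\rho^2+o(1)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: localization.} Let $\chi$ be a translate of a fixed smooth cutoff with values in $[0,1]$, equal to one within distance $1$ of $z$ and to zero beyond distance $2$. Replace $a_1,a_2,b$ by $\chi a_1$, $\chi a_2$ and $\chi b+(1-\chi)b(z)$. The new coefficients, $1/b$, and each of their derivatives are bounded by $\Delta^{-o(1)}$. The probability of leaving the unit ball around $z$ before time $\Delta$ is $O(\Delta^M)$ for every $M$. So the replacement changes $\mathsf H_n$ by $o(n^{-1/2})$.

For $t\in[0,1]$ consider the parameter $\alpha_0+t(\alpha_n-\alpha_0)$. In the rest of the proof all functions are taken at this parameter, and $f=e_n^Tg$. By \eqref{eq:eps}, the values of $\rho=\rho(z)$ and $|f|_\Delta=|f|_\Delta(z)$ differ by $o(\rho)$ from their values at $t=0$. The It\^o--Taylor formula for the modified equation has a remainder of size $\Delta^{(m+1)/2-o(1)}=o(\rho)$. Hence, for each fixed word $I$ and uniformly in $s\le1$,
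\begin{equation}\label{eq:jets}
\|\Lambda_Ih(\bar Z_s)\|_q\le C_q\rho,\qquad \|\Lambda_If(\bar Z_s)\|_q\le C_q|f|_\Delta+o(\rho).
\end{equation}

Let $D$ now denote the Malliavin derivative with respect to $B$, let $D^*$ be its adjoint, and let $\|\cdot\|_{1,q}$ be the Sobolev norms. Let $\mathsf J_s$ be the Jacobian of the flow of $\bar Z$, let $\mathsf K_s=\mathsf J_s^{-1}$, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. We use the standard facts \citep[Sections 1.3, 2.2 and 2.3]{Nualart}
\[
D_u\bar Z_s=\Delta^{1/2}\mathsf J_s\mathsf K_u\mathbf e_2\,b(\bar Z_u)\quad(u\le s),\qquad \|D^*\phi\|_2\le\|\phi\|_{1,2}.
\]
The coefficients of the rescaled equation and their derivatives tend to zero uniformly. So $\mathsf J$ and $\mathsf K$ have $\|\cdot\|_{1,q}$ norms, and moments of their $C^{1/3}$ norms, bounded by $C_q$. Also $(b(\bar Z_s)/b(z))^{\pm1}\to1$ in every $L^q$. Hence $\|D_u\bar Y_s\|_q\le C_q\Delta^{1/2}b(z)$. For $s\geq u$, the process $D_u\bar X_s$ starts from zero and solves
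\[
\frac{d}{ds}D_u\bar X_s=\Delta\,\partial_xa_1(\bar Z_s)\,D_u\bar X_s+\Delta\,\frac hb(\bar Z_s)\,D_u\bar Y_s .
\]
By \eqref{eq:jets}, $\|D_u\bar X_s\|_q\le C_q\Delta^{3/2}\rho$. The chain rule reads
\[
D_uF(\bar Z_s)=\partial_xF(\bar Z_s)\,D_u\bar X_s+\Lambda_1F(\bar Z_s)\,\frac{D_u\bar Y_s}{\Delta^{1/2}b(\bar Z_s)} .
\]
Applying it to $h$ and $f$, we get
\begin{equation}\label{eq:sob}
\|h(\bar Z_s)\|_{1,q}\le C_q\rho,\qquad\|f(\bar Z_s)\|_{1,q}\le C_q|f|_\Delta+o(\rho).
\end{equation}

\textbf{Step 2: integration by parts.} Put $\mathsf N=\diag\big(1/(\Delta\rho),1/b(z)\big)$, and define
\[
\Psi_s=\mathsf N\mathsf K_s\mathbf e_2\,b(\bar Z_s),\qquad \Xi_s=\Delta\rho\,\mathsf N\mathsf K_s\mathbf e_1,\qquad U_s^I=\Lambda_Ih(\bar Z_s)/\rho .
\]
Then $\Xi_0=\mathbf e_1$, and $\Xi$ satisfies the same bounds as $\mathsf K$. The vector field $L_1$ commutes with itself, so $\Psi$ has no martingale part. By It\^o's formula and \eqref{eq:comm},
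\[
d\Psi_s=-\big(U^\emptyset_s\,\Xi_s+\Delta\psi_1(\bar Z_s)\Psi_s\big)\,ds .
\]
Therefore
\begin{equation}\label{eq:Psi}
\Psi_s=E_s\Big(\mathbf e_2-\int_0^sE_u^{-1}U_u^\emptyset\,\Xi_u\,du\Big),\qquad E_s=\exp\Big(-\Delta\int_0^s\psi_1(\bar Z_u)\,du\Big)\in[\tfrac12,2].
\end{equation}
Let $\mathsf C=\int_0^1\Psi_s\Psi_s^Tds$ and $\mathsf V=\int_0^1\rho^{-1}f(\bar Z_s)\,\Xi_s\,ds$. Only $a_1$ depends on $t$. Variation of constants gives
\[
\partial_t\bar Z_1=\sqrt{\Delta/n}\;\mathsf J_1\mathsf N^{-1}\mathsf V,\qquad\text{while}\qquad D_s\bar Z_1=\Delta^{1/2}\,\mathsf J_1\mathsf N^{-1}\Psi_s .
\]
We prove in Step 3 that $\|\mathsf C^{-1}\|_q\le C_q$. The process $\phi_s=n^{-1/2}\Psi_s^T\mathsf C^{-1}\mathsf V$ then satisfies $\int_0^1D_s\bar Z_1\,\phi_s\,ds=\partial_t\bar Z_1$. Thus, for every smooth bounded $F$ with bounded derivatives,
\begin{equation}\label{eq:ibp}
\partial_t\,\E F(\bar Z_1)=\E\big[F(\bar Z_1)\,D^*\phi\big],\qquad \sqrt n\,\|D^*\phi\|_2\le C_m|f|_\Delta/\rho+o(1).
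\end{equation}
The bound follows from \eqref{eq:sob}, \eqref{eq:Psi} and H\"older's inequality.

\textbf{Step 3: the inverse of $\mathsf C$.} This is Norris's argument. We give it in full because the constants must be uniform. Let $0<\epsilon<1/64$ and $\tau=\epsilon^4$, and let $\|\cdot\|$ be the supremum norm on $[0,\tau]$. Call an event \emph{negligible} if its probability is at most $C_q\epsilon^q$, where $q$ may be chosen arbitrarily large. Fix a unit vector $\lambda$ and put $\Phi_s=\lambda^T\Psi_s/E_s$.

We have $dU^I=U^{0I}ds+U^{1I}dB$. By \eqref{eq:jets} and Kolmogorov's criterion, outside a negligible event the $C^{1/3}$ norms of $\Phi$, $\Phi'$, $\lambda^T\Xi$, and of all $U^I$ with $I$ of length at most $m$, are at most $1/\epsilon$. If $F$ has $C^{1/3}$ norm at most $1/\epsilon$ and $a\ge1$, then
\begin{equation}\label{eq:interp}
\int_0^\tau F^2\le\epsilon^{9a}\quad\text{or}\quad\Big\|\int_0^\cdot F\Big\|\le\epsilon^{9a}\qquad\Longrightarrow\qquad\|F\|\le\epsilon^a .
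\end{equation}
Indeed, if $\|F\|>\epsilon^a$, then $F$ has constant sign and $|F|\ge\epsilon^a/2$ on a subinterval of $[0,\tau]$ of length $\epsilon^{3a+3}/8$.

Suppose that $\|U^I\|\le\epsilon^{25a}$, where $I$ has length less than $m$. It\^o's formula gives
\[
\int_0^\tau(U^{1I})^2ds=(U^I_\tau)^2-(U^I_0)^2-2\int_0^\tau U^IU^{0I}ds-2\int_0^\tau U^IU^{1I}dB .
\]
For a continuous local martingale starting at zero, the probability that its absolute value exceeds $A$ while its bracket stays below $A^2\epsilon^2$ is at most $2e^{-1/(2\epsilon^2)}$. Outside a negligible event, the last integral is therefore at most $\epsilon^{25a-2}$ in absolute value. This gives $\int_0^\tau(U^{1I})^2ds\le\epsilon^{25a-3}$. A second use of the same inequality gives $\|\int_0^\cdot U^{1I}dB\|\le\epsilon^{(25a-5)/2}$, and hence $\|\int_0^\cdot U^{0I}ds\|\le\epsilon^{(25a-7)/2}\le\epsilon^{9a}$. By \eqref{eq:interp}, outside a negligible event,
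\begin{equation}\label{eq:norris}
\|U^I\|\le\epsilon^{25a}\quad\Longrightarrow\quad\|U^{0I}\|\le\epsilon^a\ \text{ and }\ \|U^{1I}\|\le\epsilon^a .
\end{equation}

Now suppose that $\lambda^T\mathsf C\lambda\le\epsilon^{a_*}$. By \eqref{eq:interp}, applied first to $\Phi$ and then to $\Phi'$, both $\|\Phi\|$ and $\|\Phi'\|$ are at most $\epsilon^{25^m+1}$, provided that $a_*=a_*(m)$ is large enough. Since $\Phi_0=\lambda_2$, this forces $|\lambda_1|\ge1/2$. On $[0,\tau]$ we then have $|\lambda^T\Xi_s|\ge\frac12-\epsilon^{1/3}\ge\frac14$. By \eqref{eq:Psi},
\[
\|U^\emptyset\|\le8\|\Phi'\|\le\epsilon^{25^m}.
\]
Repeated use of \eqref{eq:norris} gives $|U_0^I|\le\epsilon$ whenever $\|I\|\le m$. For $\epsilon$ small in terms of $m$, this contradicts $\sum_{\|I\|\le m}(U_0^I)^2=1$.

Hence the event $\{\lambda^T\mathsf C\lambda\le\epsilon^{a_*}\}$ is negligible, uniformly in $\lambda$. An $\epsilon^2$-net of the unit circle gives
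\[
\PP\big(\lambda_{\min}(\mathsf C)\le\epsilon\big)\le\PP(|\mathsf C|>1/\epsilon)+C\epsilon^{-2}\sup_\lambda\PP(\lambda^T\mathsf C\lambda\le3\epsilon).
\]
It follows that $\|\mathsf C^{-1}\|_q\le C_q$.

\textbf{Step 4: conclusion.} Let $\pi_t$ be the density of $\bar Z_1$ plus an independent nondegenerate Gaussian vector. Apply \eqref{eq:ibp} to translates of the Gaussian kernel. The Cauchy--Schwarz inequality gives $\int(\partial_t\pi_t)^2/\pi_t\le\|D^*\phi\|_2^2$. Therefore
\[
\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le\tfrac14\sup_t\|D^*\phi\|_2^2 .
\]
Let the variance of the Gaussian vector tend to zero. The lemma follows because $\mathsf H$ is lower semicontinuous under weak convergence.
\end{proof}

The bound of Lemma \ref{lem:hell} involves derivatives of $g$, whereas $J_n$ involves only the values of $G$. The invariance of $\nu$ allows us to compare them.

\begin{lemma}\label{lem:compare}
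We have $\nu\big(\mathbf 1_{\cK_n}|e_n^Tg|^2_\Delta/\rho^2\big)\le C_m\,e_n^TJ_ne_n+o(1)$.
\end{lemma}

\begin{proof}
We return to the original equation at $\theta_0$. Put $f=e_n^Tg$ and $F=e_n^TG$. By Proposition \ref{prop:structure}(ii), on $\cK_n$ we have, for $\|I\|\le m$,
\[
\Lambda_IF=\sum_{j:\ \|I\|+2j\le m}\frac{\Lambda_{I0^j}f}{(j+1)!}+o(|f|_\Delta)+o(\rho).
\]
The linear map in the main term is triangular with unit diagonal, and it depends only on $m$. Hence $|f|_\Delta\le C_m|F|_\Delta+o(\rho)$.

The processes $B^I$ are linearly independent, and all norms on their finite-dimensional span are equivalent. By \eqref{eq:IT} and the Cauchy--Schwarz inequality,
\begin{align*}
|F|_\Delta(z)&\le C_m\,\E_z\int_0^1|F(\bar Z_s)|\,ds+o(\rho)\\
&\le C_m\Big(\E_z\int_0^1\frac{F^2}{v}(\bar Z_s)\,ds\Big)^{1/2}\Big(\E_z\int_0^1v(\bar Z_s)\,ds\Big)^{1/2}+o(\rho).
\end{align*}
By \eqref{eq:IT} and Proposition \ref{prop:Q}, $\E_zv(\bar Z_s)\le C_m\rho(z)^2$ on $\cK_n$. Divide by $\rho(z)$, square, and integrate with respect to $\nu$. Invariance gives the bound $C_m\nu(F^2/v)+o(1)$, and $\nu(F^2/v)=e_n^TJ_ne_n$.
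\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $c>0$ take $e_n=2c\,J_n^{-1}e/(e^TJ_n^{-1}e)^{1/2}$. This sequence is bounded, and
\[
e_n^TJ_ne_n=4c^2,\qquad e^T(\alpha_n-\alpha_0)=2c\,\mathsf s_n(e).
\]
By Lemmas \ref{lem:hell} and \ref{lem:compare}, and since $n\nu(\cK_n^c)\to0$,
\[
\epsilon^2:=\E\sum_i\mathsf H_n^2(Z_i)=n\,\nu(\mathsf H_n^2)\le C_mc^2+o(1).
\]
Here and below expectations are under $\PP_{\alpha_0}$.

We pass to total variation by a classical argument; compare \citet[Chapter V]{JS}. Let $1+x_i$ be the square root of the likelihood ratio of the $i$-th transition, using its absolutely continuous part. Then
\[
\E[x_i\mid Z_i]=-\tfrac12\mathsf H_n^2(Z_i),\qquad \E[x_i^2\mid Z_i]\le\mathsf H_n^2(Z_i).
\]
So $\E|\sum x_i|\le\epsilon+\epsilon^2/2$ and $\E\sum x_i^2\le\epsilon^2$. We also have
\[
1-\min\Big(1,\prod_i(1+x_i)^2\Big)\le2\Big|\sum_ix_i\Big|+4\sum_ix_i^2 .
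\]
This is trivial if $\sum x_i^2>1/4$. Otherwise it follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The two laws have the same initial distribution, so the expectation of the left-hand side is $\sup_A|\PP_{\alpha_0}(A)-\PP_{\alpha_n}(A)|$. This distance is thus at most $2\epsilon+5\epsilon^2$.

Choose $c=c_m$ so small that the last bound is below $1/2$ for large $n$. For any estimator $t_n$, the events
\[
\{|t_n-e^T\alpha_0|<c_m\mathsf s_n(e)\}\qquad\text{and}\qquad\{|t_n-e^T\alpha_n|<c_m\mathsf s_n(e)\}
\]
are disjoint. The two error probabilities therefore add up to at least $1/2$, and the larger one is at least $1/4$.
\end{proof}

\end{document}
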